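# Which Workloads Expose a Real-valued Database? A Universal Polynomial-time Attack and a Matching Sanitizer

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A curator holds a table of real numbers describing individuals. She must answer a given list of linear queries, the *workload*, with an error of at most $\tau$ in each answer. Within that limit she may choose the errors in any way, and they may depend on the data. Can she prevent an adversary from reconstructing the table?

For some workloads she cannot. Dinur and Nissim [9] showed this for random subset sums over $n$ bits and $\tau=o(\sqrt n)$. Merener [24] extended their attack to real values and quantified the trade-offs among its parameters. He closed by raising three further issues: auxiliary information about the database, dependence among attributes, and the accuracy that privacy costs.

Such theorems say nothing to a curator whose workload is a different one. If the known attacks fail on it, a slower attack might still succeed. So might one designed for her particular sanitizer, or one exploiting nonlinear relations in the data.

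To settle the matter one has to consider typical databases. Suppose that the queries are all differences $d_i-d_j$ and that $\tau=o(1)$. No attack recovers *every* database in $[0,1]^n$, because the all-zero and all-one databases have the same answers. Yet nearly every database can be recovered. We therefore draw the database from a prior, which also records the adversary's auxiliary information.

We show that a single number, computable in polynomial time, decides the question for every workload. When it is small, one quadratic program defeats all sanitizers. When it is not, another quadratic program gives a sanitizer that no adversary defeats, whatever its running time. The result covers independent records with nonlinearly dependent attributes. It also covers all log-concave priors, and hence the uniform distribution on any convex set of candidate databases.

### 1.1 Related work

The attacks in [9, 10, 11, 24] use random or specially designed queries, and in [14] the adversary also chooses the queries. For a prescribed workload, polynomial-time attacks are known under sufficient conditions, such as a large least singular value [8, 19]. The example above shows that these conditions are not necessary.

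The closest results for arbitrary workloads use discrepancy. Muthukrishnan and Nikolov [25] reconstruct part of a binary database by exhaustive search. Nikolov, Talwar and Zhang [26] show that the resulting lower bound matches the error of differentially private mechanisms up to polylogarithmic factors. Those results concern a stronger notion of privacy, and do not determine when the table can be reconstructed. Priors have been used to define and bound reconstruction in [1, 18], and [31] studies how query geometry affects reconstruction from a fixed mechanism. We know of no earlier criterion that is necessary and sufficient over all workloads, sanitizers and adversaries.

Several of our tools have precedents.

- If the prior is Gaussian and the perturbation is independent of the data, exchanging signal and noise gives the problem of estimating a Gaussian mean in a convex set. Least squares for that problem is analysed in [6, 27], and a square-root comparison with the minimax risk appears in [28]. Our data need not be Gaussian, and our perturbation may depend on them.
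- Projecting a Gaussian vector onto a convex set is Rothvoss's method for discrepancy minimization [29].
- For log-concave priors we use Eldan's stochastic localization [12], a potential function in the style of Guan [15], and an inequality of Letwin [22] that builds on [7]. The comparisons with Gaussians follow [13, 3]; see also [2]. We allow a small remainder in order to avoid factors that grow with the dimension. Lemma 13 uses the Gaussian tilts of Brazitikos and Milman [5].
- Our second attack combines posterior sampling, as in [17], with a variant of the $K$-norm density of [16]. Adding privacy noise to obtain robustness goes back to [21].

### 1.2 This work

Choose coordinates in which the database $X\in\mathbb R^N$ has mean zero and identity covariance, and let $Q$ be the query matrix in these coordinates. The changes to the database that the allowed perturbation can hide form the set
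$$K=\{z\in\mathbb R^N:\|Qz\|_\infty\le\tau\}.$$
With $G$ a standard Gaussian vector, define
$$\omega=1-\frac1N\,\mathbb E\,\operatorname{dist}(G,K)^2 .$$

Let $\mathrm{opt}$ be the mean squared error per coordinate that the best sanitizer forces on the best adversary. Both are computationally unbounded, and the adversary knows the prior and the sanitizer. Let $M_0$ be the attack that outputs the database of least norm consistent with the answers, and let $\mathrm{err}(M_0)$ be its error against the sanitizer that is worst for it. Our main result, Theorem 10, states that
$$c\,\omega^2\le\mathrm{opt}\le\mathrm{err}(M_0)\le C\omega$$
for independent records with regular densities, and that
$$\frac{c\,\omega^3}{\log(e/\omega)}\le\mathrm{opt}\le\mathrm{err}(M_0)\le C\omega\log(e/\omega)$$
for every log-concave prior. The constants do not depend on $N$, on the workload or on $\tau$, and the same $\tau$ appears throughout. The exponents in the first line are optimal. The lower bounds are achieved by a polynomial-time sanitizer whose noise is independent of the data.

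Thus, if any attack reconstructs the database with vanishing error, then $M_0$ does. Moreover, dependence in the data affects the possibility of reconstruction only through the covariance matrix.

Theorem 14 treats partial reconstruction for log-concave priors. One polynomial-time attack comes within $\epsilon$ of the best possible root mean squared error, on all parts of the table at once. The price is that its competitor faces a perturbation larger by a factor $O(\epsilon^{-4})$.

### 1.3 Organization of the paper

Section 2 defines the model. Section 3 introduces the two classes of priors and two properties they share. Section 4 gives the attacks, the sanitizers and the main theorems. Section 5 discusses their limits, and the Appendix (Section 6) proves the estimates for log-concave measures.

## 2 Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm, $h$ for differential entropy, $I(\cdot\,;\cdot)$ for mutual information and $\mathrm{KL}$ for relative entropy. Logarithms are natural, and $\ell(x)=\log(e/x)$. From now on $c,C$ denote positive universal constants, which may change between occurrences. We write $U\le_{cx}U'$ if $\mathbb E\varphi(U)\le\mathbb E\varphi(U')$ for every convex $\varphi$. A random vector is *isotropic* if it has mean zero and identity covariance.

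A random table $d$ whose covariance has rank $N$ can be written as $d=\mathbb Ed+TX$, with $T$ injective and $X\in\mathbb R^N$ isotropic. Linear queries about $d$ are linear queries about $X$ plus known constants, so we work with $X$.

**Definition 1.** A *database* is an isotropic random vector $X\in\mathbb R^N$, and its law is the *prior*. A *workload* is a matrix $Q\in\mathbb R^{t\times N}$. A *sanitizer with perturbation* $\tau>0$ is a randomized map $A:\mathbb R^N\to\mathbb R^t$ that always satisfies $\|A(x)-Qx\|_\infty\le\tau$.

**Definition 2.** An *adversary* is a randomized map $M:\mathbb R^t\to\mathbb R^N$. We put
$$\mathrm{err}(M,A)=\frac1N\mathbb E|M(A(X))-X|^2,\qquad \mathrm{err}(M)=\sup_A\mathrm{err}(M,A),\qquad \mathrm{opt}=\sup_A\inf_M\mathrm{err}(M,A),$$
where $A$ ranges over sanitizers with perturbation $\tau$.

Ignoring the answers and guessing $0$ gives error $1$. In the original coordinates, the error is a normalized squared Mahalanobis distance. For independent records from a fixed law on $[0,1]^m$, it is within a constant factor of the square of the normalized $l_2$ distance used in [24].

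**Definition 3.** Let $K=\{z:\|Qz\|_\infty\le\tau\}$, and let $\Pi$ be the Euclidean projection onto $K$. Put
$$\Phi(x)=\max_{z\in K}\big(2\langle x,z\rangle-|z|^2\big)=|x|^2-\operatorname{dist}(x,K)^2 .$$
The *width* of $K$ is $\omega=\omega(K)=\mathbb E\Phi(G)/N\in(0,1]$.

The function $\Phi$ is convex and nonnegative. Rescaling $z$ in its definition gives, for $a\ge1$,
$$\Phi(ax)\le a^2\Phi(x),\qquad \omega(K)\le\omega(aK)\le a\,\omega(K).\tag{2.1}$$
Also $\nabla\Phi=2\Pi$ and $\Phi\ge|\Pi|^2$, so $\sqrt\Phi$ is $1$-Lipschitz.

We use one standard consequence of the variational formula for relative entropy. Suppose that a vector-valued map $F$ satisfies $\log\mathbb E_\nu e^{\langle\theta,F-\mathbb E_\nu F\rangle}\le v|\theta|^2/2$ for all $\theta$. Then, for every probability measure $\pi$,
$$|\mathbb E_\pi F-\mathbb E_\nu F|^2\le2v\,\mathrm{KL}(\pi\|\nu).\tag{2.2}$$
The hypothesis holds with $v=b^2$ if $\nu$ is standard Gaussian and $F$ is $b$-Lipschitz. It holds with $v=1/\eta$ if $F(x)=x$ and the density of $\nu$ is $e^{-\eta|x|^2/2}$ times a log-concave function.

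## 3 Specifying the prior

### 3.1 Independent records

**Definition 4.** The prior is *$L$-regular* if $X=(X_1,\dots,X_n)$ has independent blocks $X_i\in\mathbb R^k$, with $|X_i|\le L$ and with densities $\rho_i$ satisfying
$$\int|\rho_i(x+z)-\rho_i(x)|\,dx\le L|z|\qquad\text{for all }z\in\mathbb R^k.$$

Here $N=nk$, and isotropy gives $1\le k\le L^2$. The definition covers independent records from any fixed law on $[0,1]^m$ that has a density of bounded variation on its affine hull. Such a law may have several modes, a nonconvex support, or exact linear relations among attributes.

### 3.2 Log-concave databases

**Definition 5.** The prior is *log-concave* if it has a density $\rho$ with $\log\rho$ concave.

No independence is assumed here, even between individuals. For example, the adversary may know any system of linear equations and inequalities satisfied by a table in $[0,1]^{n\times m}$, and regard all solutions as equally likely.

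### 3.3 Two common properties

The attack needs $X$ to be dominated by a Gaussian, up to a small remainder. With parameters $\sigma\ge1$ and $\eta\ge0$, the property is:
$$X\text{ can be coupled with some }U\le_{cx}\sigma G\text{ so that }\mathbb E|X-U|^2\le\eta N.\tag{3.1}$$
The sanitizer needs small independent changes to add little entropy. With parameters $\alpha,\beta>0$, the property is that $h(X)$ is finite and
$$h(X+Z)-h(X)\le\alpha N+\beta\,\mathbb E|Z|^2\quad\text{for all square-integrable }Z\text{ independent of }X.\tag{3.2}$$

**Lemma 6.** *An $L$-regular prior satisfies (3.1) with $\sigma^2=2\pi L^2$ and $\eta=0$. For every $\alpha>0$ it satisfies (3.2) with $\beta=3L^4/\alpha$.*

*Proof.* Let $D=X_i-X_i'$, where $X_i'$ is an independent copy of $X_i$, and let $g$ be an independent standard normal variable. Then $D$ has the law of $\operatorname{sgn}(g)D$, and Jensen's inequality gives
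$$X_i\le_{cx}\operatorname{sgn}(g)D\le_{cx}\sqrt{\pi/2}\,gD.$$
Given $D$, the last vector is a centered Gaussian with covariance at most $2\pi L^2\,\mathrm{Id}$. Hence $X_i\le_{cx}\sqrt{2\pi}L\,G$ in $\mathbb R^k$. Replacing the blocks one at a time proves (3.1).

For (3.2), fix a block and $s>0$. Let $\Lambda\in\mathbb R^k$ be independent of $X_i$, with density proportional to $e^{-|x|}$, so that $v:=\mathbb E|\Lambda|^2=k(k+1)$. Write the density of $X_i+s\Lambda$ as $e^{-V_s}$. The function $V_s$ is $(1/s)$-Lipschitz. Put $H(s)=\mathbb EV_s(X_i)$.

The gradient of $z\mapsto\mathbb EV_s(X_i+z)$ is $\int\nabla V_s(y)\rho_i(y-z)\,dy$, which is $(L/s)$-Lipschitz in $z$. So every centered $Z_i$ independent of $X_i$ satisfies
$$|\mathbb EV_s(X_i+Z_i)-H(s)|\le\frac L{2s}\mathbb E|Z_i|^2.\tag{3.3}$$
Entropy is at most cross-entropy. Applying (3.3) with $Z_i=s\Lambda$ at the scales $s$ and $s/2$ therefore gives
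$$H(s)-\tfrac12Lvs\le h(X_i+s\Lambda)\le\mathbb EV_{s/2}(X_i+s\Lambda)\le H(s/2)+Lvs.$$
Entropy is upper semicontinuous under weak convergence with converging second moments. The first inequality thus gives $\limsup_{s\to0}H(s)\le h(X_i)$. Summing over dyadic scales yields $H(s)\le h(X_i)+3Lvs$, and in particular $h(X_i)$ is finite.

Using (3.3) once more,
$$h(X_i+Z_i)-h(X_i)\le3Lk(k+1)s+\frac L{2s}\mathbb E|Z_i|^2 .$$
This also holds for uncentered $Z_i$, because centering preserves the left side and reduces the right side. Sum over $i$, using $h(X+Z)\le\sum_ih(X_i+Z_i)$ and $h(X)=\sum_ih(X_i)$. Finally take $s=\alpha/(3L(k+1))$, for which $L/(2s)\le3L^4/\alpha$. □

The corresponding statement for log-concave priors is proved in the Appendix.

**Lemma 7.** *For every $\eta\in(0,1]$, a log-concave prior satisfies (3.1) with $\sigma^2=C\ell(\eta)$. For every $\alpha\in(0,1]$, it satisfies (3.2) with $\beta=C\ell(\alpha)/\alpha^2$.*

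## 4 Results

The attack uses the consistency constraints of [9, 24], and selects the solution closest to the prior mean.

**Algorithm $M_0$;** input the answers $y\in\mathbb R^t$; output $\hat x$.

(1) Find the point $\hat x$ of least Euclidean norm with $\|Q\hat x-y\|_\infty\le\tau$.

**Lemma 8.** *Whenever $\|Qx-y\|_\infty\le\tau$, the output $\hat x=M_0(y)$ satisfies*
$$x-\hat x\in2K,\qquad|x-\hat x|\le|x|,\qquad|x-\hat x|^2\le\tfrac43\Phi(x).$$
*If (3.1) holds, then $\mathbb E\Phi(X)\le2(\sigma^2\omega+\eta)N$, and hence $\mathrm{err}(M_0)\le\frac83(\sigma^2\omega+\eta)$.*

*Proof.* Put $z=x-\hat x$. Both $x$ and $\hat x$ are feasible, so $z\in2K$. Minimality of $\hat x$ over a convex set gives $\langle\hat x,z\rangle\ge0$, that is, $|z|^2\le\langle x,z\rangle$. Hence $|z|\le|x|$. Testing the definition of $\Phi$ at $z/2$ gives
$$\Phi(x)\ge\langle x,z\rangle-\tfrac14|z|^2\ge\tfrac34|z|^2.$$

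Now let $U$ be as in (3.1). For $w\in K$,
$$2\langle X,w\rangle-|w|^2=\tfrac12\big(2\langle2U,w\rangle-|w|^2\big)+\big(2\langle X-U,w\rangle-\tfrac12|w|^2\big)\le\tfrac12\Phi(2U)+2|X-U|^2.$$
By convexity and (2.1), $\mathbb E\Phi(2U)\le\mathbb E\Phi(2\sigma G)\le4\sigma^2\omega N$. □

The sanitizer is also a projection.

**Sanitizer $A_b$;** parameter $b>0$; input the database $x$.

(1) Draw a standard Gaussian vector $G$ and compute $Z=\Pi(bG)$.

(2) Release $Q(x+Z)$.

Its perturbation is at most $\tau$, since $Z\in K$. To learn $X$, the adversary must learn $Z$. We show that the width forces $Z$ to be large, while (3.2) limits how much of $Z$ can be learned.

**Lemma 9.** *Assume (3.2) with $\alpha\le\omega/16$, and let $b^2=\min\{\omega/8,\,1/(8\beta)\}$. Then every adversary $M$ has $\mathrm{err}(M,A_b)\ge b^2\omega/4$.*

*Proof.* Put $q^2=\mathbb E|Z|^2/N$. Since $Z$ is the projection of $bG$, every $z\in K$ satisfies
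$$\langle G-Z/b,z\rangle\le\langle G-Z/b,Z\rangle\le|G||Z|.$$
Consequently
$$2\langle G,z\rangle-|z|^2=2\langle G-Z/b,z\rangle+\big(2\langle Z/b,z\rangle-|z|^2\big)\le2|G||Z|+|Z|^2/b^2.$$
Maximizing over $z$ and taking expectations gives $\omega\le2q+q^2/b^2$. So either $q\ge\omega/4$ or $q^2\ge b^2\omega/2$. As $b^2\le\omega/8$, in both cases
$$q^2\ge b^2\omega/2.\tag{4.1}$$

Give the adversary the whole vector $Y=X+Z$, which determines the answers. Its total squared error is at least
$$\mathbb E\big|X-\mathbb E[X\mid Y]\big|^2=\mathbb E\big|Z-\mathbb E[Z\mid Y]\big|^2=q^2N-\mathbb E\big|\mathbb E[Z\mid Y]\big|^2.$$
The map $g\mapsto\Pi(bg)$ is $b$-Lipschitz. It is also odd, so $\mathbb EZ=0$. Apply (2.2) to the conditional law of $G$ given $Y$, and average over $Y$:
$$\mathbb E\big|\mathbb E[Z\mid Y]\big|^2\le2b^2I(G;Y)=2b^2\big(h(X+Z)-h(X)\big)\le2b^2(\alpha+\beta q^2)N.$$
Using $2b^2\beta\le1/4$ and (4.1), we obtain
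$$\mathrm{err}(M,A_b)\ge\tfrac34q^2-2b^2\alpha\ge\tfrac38b^2\omega-\tfrac18b^2\omega .\qquad\square$$

**Theorem 10.** *Let the workload and the perturbation be arbitrary.*

*(a) For every $L$-regular prior,*
$$\frac{\omega^2}{1536L^4}\le\mathrm{opt}\le\mathrm{err}(M_0)\le17L^2\omega.$$
*In particular, $\mathrm{err}(M_0)\le700L^4\sqrt{\mathrm{opt}}$.*

*(b) For every log-concave prior,*
$$\frac{c\,\omega^3}{\ell(\omega)}\le\mathrm{opt}\le\mathrm{err}(M_0)\le C\omega\,\ell(\omega).$$
*In particular, $\mathrm{err}(M_0)\le C\,\mathrm{opt}^{1/3}\ell(\mathrm{opt})^{4/3}$.*

*In both cases, a sanitizer $A_b$ forces the stated lower bound on every adversary.*

*Proof.* The middle inequalities hold by definition. The outer ones follow from Lemmas 8 and 9 with $\alpha=\omega/16$. For (a), Lemma 6 gives $\sigma^2=2\pi L^2$, $\eta=0$ and $b^2=\omega/(384L^4)$. For (b), Lemma 7 with $\eta=\omega$ gives $\sigma^2=C\ell(\omega)$ and $b^2\ge c\omega^2/\ell(\omega)$.

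The comparisons with $\mathrm{opt}$ follow by eliminating $\omega$. In (b) we use $\ell(\omega)\le C\ell(\mathrm{opt})$, which holds because $\mathrm{opt}\le C\sqrt\omega$. □

**Remark 1.** Each of $M_0$ and $A_b$ solves one convex quadratic program, which takes polynomial time [20]. Averaging $O(\zeta^{-2})$ samples of $\Phi(G)/N$ estimates $\omega$ to within $\zeta$. An estimate suffices, since Lemma 9 remains true with any positive lower bound on $\omega$ in place of $\omega$. The proofs use only that the set of permitted error vectors is closed, convex and symmetric. They therefore apply equally when accuracy is measured in any other norm.

**Corollary 11.** *Consider any sequence of workloads and perturbations with $N\to\infty$. Suppose that the priors are log-concave, or are $L$-regular for a fixed $L$. The following are equivalent.*

*(i) $\mathrm{opt}\to0$: every sanitizer is defeated by some adversary.*

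*(ii) $\mathrm{err}(M_0)\to0$: every sanitizer is defeated by $M_0$.*

*(iii) $\omega\to0$.*

*These conditions depend on the law of the original table only through its covariance, and are unaffected by multiplying $\tau$ by a constant. When they hold, fix any $\epsilon>0$. Then, except for databases of total probability negligible in $N$, every admissible answer vector $y$ gives $|M_0(y)-X|^2\le\epsilon N$.*

*Proof.* The equivalence follows from Theorem 10. The covariance determines the isotropic coordinates up to a rotation, which preserves $\omega$. The claim about $\tau$ follows from (2.1).

For the last claim, the set $E=\{x:\Phi(x)\le2\mathbb E\Phi(X)\}$ is convex and has probability at least $1/2$. For $L$-regular priors, Talagrand's convex distance inequality [30] gives
$$\Pr[\operatorname{dist}(X,E)\ge u]\le2e^{-u^2/(16L^2)}.$$
For isotropic log-concave priors the Poincaré constant is universally bounded [4], so the same probability is at most $Ce^{-cu}$.

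Take $u=\frac12\sqrt{\epsilon N}$. Since $\sqrt\Phi$ is $1$-Lipschitz and $\mathbb E\Phi(X)=o(N)$, outside the exceptional event we have $\Phi(X)\le(\epsilon/4+o(1))N$. Now apply Lemma 8. □

In [24] it is asked whether dependence among attributes can improve on attacking each column separately. As far as the threshold for reconstruction is concerned, it cannot when the records are regular and all columns receive the same queries.

**Corollary 12.** *Let $n$ records be drawn independently from a fixed law on $[0,1]^m$ as in Section 3.1, and apply the same workload $Q_1\in\mathbb R^{t\times n}$ to every attribute. Then $\mathrm{opt}\to0$ if and only if $\mathrm{opt}\to0$ for a single column uniform on $[0,1]^n$, with the same $Q_1$ and $\tau$.*

*Proof.* Let $K_1=\{z\in\mathbb R^n:\|Q_1z\|_\infty\le\tau\}$. The $m$ centered attributes and the $k$ isotropic coordinates of a record are fixed linear combinations of one another. Hence $(K_1/a)^k\subseteq K\subseteq(aK_1)^k$, for some $a\ge1$ depending only on the law. Since $\omega(K_1^k)=\omega(K_1)$, the claim follows from (2.1) and Corollary 11. □

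**Remark 2.** All exponents in Theorem 10(a) are optimal. Let $X$ be uniform on $[-\sqrt3,\sqrt3]^N$, let $\delta$ be small, and let $N\ge\delta^{-2}$.

- If $Q=\mathrm{Id}$ and $\tau=\delta$, then $\mathrm{opt}\le\delta^2$. Testing $\Phi(G)$ at $\delta\operatorname{sgn}(G)$ gives $\omega\ge\delta$.
- If all but $\delta N$ entries are published and $\tau\to0$, then $\mathrm{opt}\ge\delta$ and $\omega\to\delta$.
- The attack $M_0$ can lose a square root, as follows.

Put $r=\sqrt\delta$, and choose $Q$ so that $K$ is the convex hull of $[-\delta,\delta]^N$ and $\pm r\mathbf 1$. Taking any consistent database and subtracting its average entry shows that $\mathrm{opt}\le4\delta^2+1/N\le5\delta^2$.

Against the sanitizer that releases $Q(X+r\mathbf 1)$, we have $\hat x=X+ur\mathbf 1-e$ for some $u\in[0,2]$ and $\|e\|_\infty\le\delta u$. The point $X+r\mathbf 1-\delta\operatorname{sgn}(X)$ is feasible, so
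$$1-4r/\sqrt N-2\sqrt3\,\delta\,\mathbb Eu\le\mathbb E|\hat x|^2/N\le1-(\sqrt3-1)\delta+\delta^2 .$$
Thus $\mathbb Eu\ge1/7$ for small $\delta$, and $\mathrm{err}(M_0)\ge(r-\delta)^2/49\ge c\delta$.

We now turn to partial reconstruction. For a matrix $S$ of operator norm at most $1$, put
$$\mathrm{err}_S(M,A)=\frac1N\mathbb E\big|S\big(M(A(X))-X\big)\big|^2.$$
Define $\mathrm{opt}_S(\tau)$ as in Definition 2, using $\mathrm{err}_S$. For instance, $S$ may select one sensitive attribute or one subpopulation.

Let the prior $\mu$ have log-concave density $\rho$, and let $1\le R\le N$. Define
$$\|z\|=\max\Big\{\frac{\|Qz\|_\infty}\tau,\frac{|z|}{\sqrt N}\Big\},\qquad\lambda=\frac{2N}R,\qquad\eta=\frac4{\sqrt R}.$$
Let $W$ be uniform on $\{z:\|z\|\le R\}$. The *uniform sanitizer* $A^{\mathrm{unif}}_R$ releases $Q(x+W)$, and has perturbation $R\tau$. The next attack adds this noise itself, in order to drown out the choices of the actual sanitizer.

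**Algorithm $M_R$;** input the answers $y$; output an estimate of $X$.

(1) Compute $\hat x=M_0(y)$, draw $W$, and put $w=\hat x+W$.

(2) Output the mean of the probability measure
$$\nu_w(dx)\propto\rho(x)\exp\Big(-\frac\eta2|x|^2-\lambda\big(\|w-x\|-R\big)_+\Big)dx.$$

The Gaussian factor makes the mean stable. The following lemma, proved in the Appendix, shows that it introduces little bias.

**Lemma 13.** *If $\mu$ is isotropic and log-concave, $\eta\ge0$, and $\mu_\eta(dx)\propto e^{-\eta|x|^2/2}\mu(dx)$, then $\mathrm{KL}(\mu\|\mu_\eta)\le\eta^2N$.*

**Theorem 14.** *Let the prior be log-concave, let the workload be arbitrary, and let $1\le R\le N$. For every sanitizer $A$ with perturbation $\tau$ and every $S$ of operator norm at most $1$,*
$$\sqrt{\mathrm{err}_S(M_R,A)}\le\inf_M\sqrt{\mathrm{err}_S(M,A^{\mathrm{unif}}_R)}+4R^{-1/4}.$$
*In particular,*
$$\sqrt{\mathrm{err}_S(M_R,A)}\le\sqrt{\mathrm{opt}_S(R\tau)}+4R^{-1/4},\qquad \inf_M\sqrt{\mathrm{err}_S(M,A^{\mathrm{unif}}_R)}\ge\sqrt{\mathrm{opt}_S(\tau)}-4R^{-1/4}.$$

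*Proof.* With the $W$ drawn by the attack, put $Y=X+W$ and $Y'=\hat x+W$. Let $\pi_Y$ be the conditional law of $X$ given $Y$. We show that the mean of $\nu_{Y'}$ is close to the mean of $\pi_Y$.

Let $\phi$ be the probability density proportional to $e^{-\lambda(\|z\|-R)_+}$. Integrating over level sets, its normalizing constant divided by the volume of $\{\|z\|\le R\}$ equals
$$\int_0^\infty e^{-u}\Big(1+\frac u{\lambda R}\Big)^Ndu\le\int_0^\infty e^{-u/2}du=2.$$
So the law of $W$ has relative entropy at most $\log2$ with respect to $\phi$.

The measure $\nu_w$ is the posterior given $w$ in the model with prior $\mu_\eta$ and additive noise of density $\phi$. The chain rule for relative entropy and Lemma 13 give
$$\mathbb E\,\mathrm{KL}(\pi_Y\|\nu_Y)\le\eta^2N+\log2.$$

Since $\log\phi$ is $\lambda$-Lipschitz for $\|\cdot\|$, we have $|\log(d\nu_Y/d\nu_{Y'})|\le2\lambda\|X-\hat x\|$. Lemma 8 gives $\|X-\hat x\|\le\max\{2,|X|/\sqrt N\}$, whose expectation is at most $3$. As $R\le N$, it follows that
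$$\mathbb E\,\mathrm{KL}(\pi_Y\|\nu_{Y'})\le\eta^2N+\log2+6\lambda\le(\eta^2+13/R)N.$$
Apply (2.2) for each value of $(Y,Y')$:
$$\frac1N\mathbb E\big|M_R(A(X))-\mathbb E[X\mid Y]\big|^2\le2\eta+\frac{26}{\eta R}\le\frac{16}{\sqrt R}.$$

The answers of $A_R^{\mathrm{unif}}$ are a function of $Y$. Hence no adversary facing that sanitizer estimates $SX$ better than $S\,\mathbb E[X\mid Y]$ does. The triangle inequality in $L^2$ proves the first claim. The other two follow from the definition of $\mathrm{opt}_S$. □

**Remark 3.** We analyse the algorithms with exact real samples. The law of $W$ and the measure $\nu_w$ are log-concave. Given an evaluation oracle for $\rho$, they can be sampled, and the mean of $\nu_w$ estimated, to any inverse-polynomial accuracy in polynomial time [23].

## 5 Concluding remarks

**Binary databases.** Property (3.1), and with it the guarantee for $M_0$, holds for independent uniform bits. The converse fails. The single query $\sum_i2^{-i}d_i$ with $\tau<2^{-n-1}$ determines a binary database, although $\omega\ge1-1/n$. With random weights, matching an unbounded adversary would mean solving random subset-sum instances, which is believed to be hard. So the passage to real values in [24] changes the nature of the problem.

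**The choice of solution.** For convex auxiliary information, an arbitrary consistent database is not good enough. Let $X$ be uniform on the isotropic $l_1$ ball, and publish all entries but the first, with tolerance $\delta=N^{-1/4}$. Then $\omega\to0$. However, if the answers are exact, one can shrink the published entries and move mass of order $\delta N$ to the first entry. This gives a consistent point of the ball at distance much larger than $\sqrt N$ from $X$.

**Further information.** The sanitizer $A_b$ perturbs the database once, so repeating queries or choosing them adaptively from the workload gains nothing. Its guarantee also survives arbitrary discrete side information $\Xi$ of entropy at most $\omega N/16$. Indeed, $I(G;Y,\Xi)\le I(G;Y)+\omega N/16$, which at most halves the bound in Lemma 9.

**What remains open.** We do not know whether the exponent $3$ in Theorem 10(b) can be lowered to $2$. Our errors are also averaged over the table. They do not resolve the exposure of a single individual, and the sanitizers are not claimed to be differentially private.

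## 6 Appendix

Throughout, $X$ is isotropic and log-concave. We use the following result.

**Theorem 15** (Letwin [22], Theorem 1.2 and the proof of Theorem 1.1). *For every symmetric matrix $H$,*
$$\operatorname{Var}\langle HX,X\rangle\le8\operatorname{tr}H^2.$$
*Consequently, in any orthonormal coordinates, $\sum_{j,k}(\mathbb EX_iX_jX_k)^2\le8$ for every $i$.*

**Proof of Lemma 13.** Let $m_\eta$ and $\Sigma_\eta$ be the mean and covariance of $\mu_\eta$, and put $\Delta(\eta)=N-\mathbb E_{\mu_\eta}|x|^2$. Differentiation in $\eta$ gives $\Delta'=\frac12\operatorname{Var}_{\mu_\eta}|x|^2$ and
$$(\log\det\Sigma_\eta)'=-\tfrac12\operatorname{Cov}_{\mu_\eta}\big(|\Sigma_\eta^{-1/2}(x-m_\eta)|^2,\,|x|^2\big)\ge-2\sqrt{N\Delta'}.$$
The inequality uses Cauchy–Schwarz and Theorem 15. Integrating, and using Cauchy–Schwarz again, gives $\log\det\Sigma_\eta\ge-2\sqrt{N\eta\Delta(\eta)}$. Also
$$N-\Delta(\eta)\ge\operatorname{tr}\Sigma_\eta\ge N+\log\det\Sigma_\eta.$$
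Therefore $\Delta(\eta)\le4N\eta$, and
$$\mathrm{KL}(\mu\|\mu_\eta)=\frac{\eta N}2+\log\mathbb Ee^{-\eta|X|^2/2}=\frac12\int_0^\eta\Delta(u)\,du\le\eta^2N.\qquad\square$$

For Lemma 7 we recall stochastic localization; see [12] and [15, Section 1.2 and (2.15)]. Observe $uX$ plus an independent Brownian motion at times $u\ge0$. The conditional law of $X$ at time $u$ is log-concave. Its mean $a_u$ and covariance $\Gamma_u$ satisfy
$$\Gamma_0=\mathrm{Id},\qquad0\prec\Gamma_u\preceq\mathrm{Id}/u,\qquad a_u=\int_0^u\Gamma_v\,dB_v,$$
for a Brownian motion $B$, and $a_u\to X$ in $L^2$ as $u\to\infty$.

Let $\lambda_i$ be the eigenvalues of $\Gamma_u$. Let $c_{ijk}$ be the third moments of the conditional law in the corresponding eigenbasis, after centering and scaling it to be isotropic. For smooth $f$, the process $\operatorname{tr}f(\Gamma_u)$ is a local martingale plus a term with drift
$$-\sum_i\lambda_i^2f'(\lambda_i)+\frac12\sum_{i,j,k}\frac{f'(\lambda_i)-f'(\lambda_j)}{\lambda_i-\lambda_j}\lambda_i\lambda_j\lambda_k\,c_{ijk}^2 .\tag{6.1}$$
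The quotient means $f''(\lambda_i)$ when $\lambda_i=\lambda_j$.

**Lemma 16.** *Let $c_0=1/14400$. For $0<u\le4c_0$,*
$$\mathbb E\sum_i\operatorname{dist}\big(\lambda_i,[\tfrac12,2]\big)\le2Ne^{-c_0/u}.$$

*Proof.* Let $p(x)=\log(1+e^x)$. For $D\ge1$ define
$$f(\lambda)=p\big(D(\lambda-2)\big)+p\big(D(\tfrac12-\lambda)\big),\qquad g=\min\{f,1\}.$$
The function $f$ is convex and is at least $\operatorname{dist}(\cdot,[\frac12,2])$. For $\lambda\ge3$ we have $f(\lambda)\ge\lambda/3$ and $g(\lambda)=1$.

For all $\lambda>0$,
$$\lambda^2f''(\lambda)\le18D^2g(\lambda),\qquad-\lambda^2f'(\lambda)\le9Dg(\lambda).$$
For $\lambda\le3$, these follow from $0\le p''\le p'\le\min\{p,1\}$. For $\lambda\ge3$, they follow from $p''(x)\le e^{-|x|}$, $p'(x)\le e^x$ and $\lambda^2e^{2-\lambda}\le9$.

By Cauchy's mean value theorem, applied to $f'$ and $-1/\lambda$, there is $\xi$ between $\lambda_i$ and $\lambda_j$ such that
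$$\lambda_i\lambda_j\frac{f'(\lambda_i)-f'(\lambda_j)}{\lambda_i-\lambda_j}=\xi^2f''(\xi)\le18D^2\big(g(\lambda_i)+g(\lambda_j)\big).$$
The last step uses the convexity of $f$. Distinguishing $\lambda_k\le3$ from $\lambda_k>3$, we also have
$$g(\lambda_i)\lambda_k\le3f(\lambda_i)+3f(\lambda_k).$$

Put $F_v=\operatorname{tr}f(\Gamma_v)$. By Theorem 15 and the symmetry of $c_{ijk}$, the drift (6.1) is at most
$$9DF_v+54D^2\sum_{i,j,k}\big(f(\lambda_i)+f(\lambda_k)\big)c_{ijk}^2\le900D^2F_v.$$
Thus $e^{-900D^2v}F_v$ is a nonnegative local supermartingale, and hence a supermartingale. Since $F_0\le2Ne^{-D/2}$, we get
$$\mathbb EF_u\le2Ne^{-D/2+900D^2u}.$$
Take $D=1/(3600u)$. □

**Lemma 17.** *For every $\eta\in(0,1]$ there are a time $T\in[c/\ell(\eta),4c_0]$ and a random vector $P$ such that*
$$\mathbb E|a_T-P|^2\le\eta N,\qquad\tfrac12\sqrt T\,G\le_{cx}P,\qquad P+X-a_T\le_{cx}\sqrt{2/T}\,G.$$

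*Proof.* Take $T=\min\{4c_0,\,c_0/\log(8/\eta)\}$. For $u\le T$, obtain $\hat\Gamma_u$ from $\Gamma_u$ by moving each eigenvalue to the nearest point of $[\frac12,2]$. Put $P=\int_0^T\hat\Gamma_u\,dB_u$. No eigenvalue moves by more than $1/u$, so Itô's isometry and Lemma 16 give
$$\mathbb E|a_T-P|^2\le2N\int_0^T\frac{e^{-c_0/u}}u\,du\le\frac{2T}{c_0}Ne^{-c_0/T}\le\eta N.$$

For the second claim it suffices, by approximation, to consider smooth Lipschitz convex functions $\varphi$. The function $\varphi_u(x)=\mathbb E\varphi(x+\frac12\sqrt{T-u}\,G)$ is convex. By Itô's formula, $\varphi_u(\int_0^u\hat\Gamma\,dB)$ has drift
$$\tfrac12\operatorname{tr}\big((\hat\Gamma_u^2-\tfrac14\mathrm{Id})\nabla^2\varphi_u\big)\ge0.$$
Comparing times $0$ and $T$ proves the claim.

For the third claim, set $\hat\Gamma_u=\Gamma_u$ for $u>T$, so that $P+X-a_T=\int_0^\infty\hat\Gamma_u\,dB_u$. We have $0\preceq\hat\Gamma_u\preceq\gamma_u\mathrm{Id}$, where $\gamma_u=2$ for $u\le T$ and $\gamma_u=1/u$ afterwards. Add the vector $\int_0^\infty(\gamma_u^2\mathrm{Id}-\hat\Gamma_u^2)^{1/2}dB'_u$, with $B'$ an independent Brownian motion. This vector is conditionally centered. The sum has deterministic quadratic variation, so it is Gaussian, with covariance $(4T+1/T)\mathrm{Id}\preceq(2/T)\mathrm{Id}$. Jensen's inequality completes the proof. □

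**Proof of Lemma 7.** Property (3.1) follows from Lemma 17 with $U=P+X-a_T$.

For (3.2), recall that log-concave densities have finite entropy. We first consider Gaussian changes. Let $0<s\le1$ and $Y=X+sG$. Its density is $e^{-V}$, with $V$ smooth and $0\preceq\nabla^2V\preceq s^{-2}\mathrm{Id}$. Put
$$\xi=\nabla V(Y)=\mathbb E[G\mid Y]/s,\qquad J(s)=\mathbb E|\xi|^2.$$
Then $\mathbb E\langle G,\xi\rangle=sJ(s)$, and integration by parts gives $\mathbb E\langle Y,\xi\rangle=N$.

Apply Lemma 17 with $\eta=s^2$, and put $r=\frac12\sqrt T\ge c/\sqrt{\ell(s)}$. The function
$$\varphi(y)=\inf_x\Big\{V(x)+\frac{|x-y|^2}{2rs}\Big\}$$
is finite and convex. From $V(x)\ge V(Y)+\langle\xi,x-Y\rangle$ we obtain
$$\varphi(rG)\ge V(Y)+\langle\xi,rG-Y\rangle-\tfrac12rs|\xi|^2.$$
Hence $\mathbb E\varphi(rG)\ge h(Y)+\frac12rsJ(s)-N$.

On the other hand, $rG\le_{cx}P$ and $a_T\le_{cx}X\le_{cx}Y$. Therefore
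$$\mathbb E\varphi(rG)\le\mathbb E\varphi(P)\le\mathbb EV(a_T)+\frac{s^2N}{2rs}\le h(Y)+\frac{sN}{2r}.$$
Together these give
$$J(s)\le\frac{2N}{rs}+\frac N{r^2}\le\frac{CN\sqrt{\ell(s)}}s.$$
By de Bruijn's identity,
$$h(X+sG)-h(X)=\int_0^suJ(u)\,du\le CNs\sqrt{\ell(s)}.\tag{6.2}$$

Now let $Z$ be square-integrable, with $X$, $Z$ and $G$ independent. Data processing and the capacity bound for the Gaussian channel give
$$h(X+Z)\le h(X+Z+sG)=h(X+sG)+I(Z;X+Z+sG)\le h(X+sG)+\frac{\mathbb E|Z|^2}{2s^2}.$$
Choose $s=c\alpha/\sqrt{\ell(\alpha)}$, with $c$ small enough that the right side of (6.2) is at most $\alpha N$. This proves (3.2) with $\beta=1/(2s^2)=C\ell(\alpha)/\alpha^2$. □

## References

[1] Balle, B., Cherubin, G., Hayes, J. (2022). Reconstructing training data with informed adversaries. In *IEEE Symposium on Security and Privacy*.

[2] Bizeul, P. (2026). Optimal $MM^*$ bounds for convex bodies. arXiv:2607.29458.

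[3] Bizeul, P., Klartag, B. (2025). Distances between non-symmetric convex bodies: optimal bounds up to polylog. arXiv:2510.20511.

[4] Bizeul, P., Klartag, B., Lehec, J. (2026). Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474.

[5] Brazitikos, S., Milman, E. (2026). Thin-shell implies small-ball deviation via Gaussian tilts. arXiv:2608.20816.

[6] Chatterjee, S. (2014). A new perspective on least squares under convex constraint. *Annals of Statistics*, 42(6).

[7] Chen, Y., Klartag, B. (2026). Digesting the proof of the sharp thin-shell inequality. arXiv:2607.23307.

[8] De, A. (2012). Lower bounds in differential privacy. In *TCC*.

[9] Dinur, I., Nissim, K. (2003). Revealing information while preserving privacy. In *PODS*, 202–210.

[10] Dwork, C., McSherry, F., Talwar, K. (2007). The price of privacy and the limits of LP decoding. In *STOC*, 85–94.

[11] Dwork, C., Yekhanin, S. (2008). New efficient attacks on statistical disclosure control mechanisms. In *CRYPTO*, 469–480.

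[12] Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis*, 23(2).

[13] Eldan, R., Lehec, J. (2014). Bounding the norm of a log-concave vector via thin-shell estimates. In *Geometric Aspects of Functional Analysis*, 107–122.

[14] Filmus, Y., Moran, S., Nesterova, E. (2026). Optimal reconstruction from linear queries. arXiv:2605.19625.

[15] Guan, Q. (2024). A note on Bourgain's slicing problem. arXiv:2412.09075.

[16] Hardt, M., Talwar, K. (2010). On the geometry of differential privacy. In *STOC*, 705–714.

[17] Jalal, A., Karmalkar, S., Dimakis, A., Price, E. (2021). Instance-optimal compressed sensing via posterior sampling. In *ICML*.

[18] Kaplan, H., Mansour, Y., Nissim, K., Stemmer, U. (2025). Bayesian perspective on memorization and reconstruction. arXiv:2505.23658.

[19] Kasiviswanathan, S. P., Rudelson, M., Smith, A. (2013). The power of linear reconstruction attacks. In *SODA*.

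[20] Kozlov, M. K., Tarasov, S. P., Khachiyan, L. G. (1980). The polynomial solvability of convex quadratic programming. *USSR Computational Mathematics and Mathematical Physics*, 20(5).

[21] Lécuyer, M., Atlidakis, V., Geambasu, R., Hsu, D., Jana, S. (2019). Certified robustness to adversarial examples with differential privacy. In *IEEE Symposium on Security and Privacy*.

[22] Letwin, B. (2026). The KLS constant is $O(\log^{1/4}n)$. arXiv:2607.24164.

[23] Lovász, L., Vempala, S. (2006). Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. In *FOCS*.

[24] Merener, M. (2010). Polynomial-time attack on output perturbation sanitizers for real-valued datasets. *Journal of Privacy and Confidentiality*, 2(2):65–81.

[25] Muthukrishnan, S., Nikolov, A. (2012). Optimal private halfspace counting via discrepancy. In *STOC*.

[26] Nikolov, A., Talwar, K., Zhang, L. (2013). The geometry of differential privacy: the sparse and approximate cases. In *STOC*.

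[27] Pathak, R., Zhivotovskiy, N. (2026). Gaussian width of convex sets via integral decompositions, projections, and the distribution of intrinsic volumes. arXiv:2603.02714.

[28] Prasadan, A., Neykov, M. (2024). Some facts about the optimality of the LSE in the Gaussian sequence model with convex constraint. arXiv preprint.

[29] Rothvoss, T. (2017). Constructive discrepancy minimization for convex sets. *SIAM Journal on Computing*, 46(1).

[30] Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS*, 81:73–205.

[31] Zhang, C., Campbell, A., Scaglione, A., Peisert, S. (2026). Reconstruction limits for repeated differentially private aggregates: a Cramér–Rao perspective on query geometry. arXiv:2606.19275.
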